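\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,url}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Exact Conditions and Exact Rates for the Asymptotic Normality of
Plug-in Estimators of Generalized Shannon's Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Shannon's entropy of order $m$ is the entropy of the distribution
proportional to $p_k^m$. Zhang and Shi (2022) gave a normal law for its plug-in
estimator on countable alphabets at the orders $m=2,3,\dots$. This paper finds a
necessary and sufficient condition for that law at every real order $m>1/2$,
including Shannon's entropy. For every $m>1$ and every non-uniform distribution,
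it also determines the rate of convergence, with upper and lower bounds that
match up to an additive term of order $n^{-1/2}$. The variance may be known or
estimated. At the order $m=2$, the rate $n^{-1/2}$ holds if and only if Shannon's
entropy is finite, and a one-term correction restores this rate for all
non-uniform distributions. No estimator achieves that when $1<m<2$.
\end{abstract}

\section{Introduction}

Shannon's entropy \cite{Sh} measures the dispersion of categorical data, and it is
usually estimated by plugging in the sample proportions. On an infinite alphabet,
the behavior of this estimator depends on the tail of the distribution. It can
converge arbitrarily slowly \cite{AK}, and its bias under regularly varying tails
is studied in \cite{HT}. Sufficient conditions for a normal law are given in
\cite{ZZ,GZ}. Mesner \cite{Me} proved a normal law for a different estimator when
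$p_k=o(k^{-2})$, and conjectured that the plug-in estimator is efficient under the
same condition.

Shannon's entropy can also be infinite. For this reason Zhang \cite{Zh} introduced
generalized Shannon's entropy (GSE), which is always finite. The main theorem of
Zhang and Shi \cite{ZS} states that the plug-in estimator of GSE is asymptotically
normal at the orders $m=2,3,\dots$, whatever the distribution. Its bias and
variance are the subject of the dissertation \cite{Di}.

The closest general results concern sums $\sum_k f(\hat p_k)$ in which $f'$ is
$\beta$-H\"older. Grabchak and Zhang \cite{GZ} proved a normal law when
$\beta>1/2$ or $\sum_k p_k^{(\beta+1)/2}<\infty$. With the delta method, this
already covers GSE of every real order $m>3/2$, and it gives a sufficient
condition for $1<m\le 3/2$. Under the same hypotheses, Yu and Miao \cite{YM}
bounded the error of the normal approximation for such sums. For a fixed
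distribution their bound is at best of order $n^{-1/4}$.

This paper replaces the sufficient conditions by necessary and sufficient ones,
and the upper bounds by two-sided ones. Section 2 contains the definitions and
the results. Section 3 applies them to confidence intervals. Section 4 discusses
the choice of order, and Section 5 contains all proofs.

\section{Main Results}

Let $\mathscr P$ be the set of all distributions $\p=\{p_k\}$ on a countably
infinite alphabet $\mathscr Z=\{z_k;k\ge1\}$. Zero probabilities are allowed and
are omitted from sums, so finite alphabets are included. We call $\p$
\emph{non-uniform} if its positive probabilities are not all equal. The letters
$c,C$ denote positive constants that may depend on $m$ and $\p$ but not on $n$.
Inequalities involving $n$ are asserted for all large $n$, and $a_n\asymp a_n'$
means $ca_n'\le a_n\le Ca_n'$. We write $\ell(x)=\ln(e/x)$.

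\begin{Definition}[GSE of real order]
For $m>0$ with $S=\sum_kp_k^m<\infty$, let $p_{m,k}=p_k^m/S$ and
\begin{equation}\label{sigma}
H_m=-\sum_kp_{m,k}\ln p_{m,k},\qquad
\sigma_m^2=\sum_k\frac{m^2}{p_k}\bigl(p_{m,k}\ln p_{m,k}+p_{m,k}H_m\bigr)^2 .
\end{equation}
\end{Definition}

Thus $H_1$ is Shannon's entropy. For $m>1$ both quantities are finite, and
$\sigma_m>0$ exactly when $\p$ is non-uniform. In the arXiv version of \cite{ZS},
the factor $m^2/p_k$ is printed inside the square. The correct variance is
\eqref{sigma}, as derived in Section 5.

\begin{Definition}[Plug-in estimators and approximation errors]
Let $Z_1,\dots,Z_n$ be iid with distribution $\p$, let $Y_k$ be the count of
$z_k$, and let $\hat p_k=Y_k/n$. Replacing $p_k$ by $\hat p_k$ defines $\hat S$,
$\hat H_m$ and $\hat\sigma_m$. Let $d(X)=\sup_x|P(X\le x)-\Phi(x)|$, where $\Phi$
is the standard normal distribution function, and put
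\[
D_n=d\left(\frac{\sqrt n(\hat H_m-H_m)}{\sigma_m}\right),\qquad
D_n^*=d\left(\frac{\sqrt n(\hat H_m-H_m)}{\hat\sigma_m}\right).
\]
A ratio with denominator zero is set to zero.
\end{Definition}

\begin{Definition}[Bias index]
Let $w(x)=x^{m-2}\ell(x)$ if $1<m\le2$, and $w(x)=1$ if $m>2$. The bias index is
\[
B_n=\sum_kp_k\,w(q_k),\qquad q_k=\max\{p_k,1/n\}.
\]
\end{Definition}

\begin{Example}[The 2nd order bias index]
For $m=2$, the index $B_n=1+\sum_kp_k\min\{\ln(1/p_k),\ln n\}$ is one plus a
truncated Shannon's entropy. If $p_k\propto k^{-1}\{\ln(k+1)\}^{-1-a}$ with
$0<a<1$, then $B_n\asymp(\ln n)^{1-a}$.
\end{Example}

The central result is that this index determines the accuracy of the normal
approximation.

\begin{Theorem}\label{rate}
Let $m>1$ and let $\p$ be any non-uniform distribution. Then
\begin{equation}\label{twosided}
D_n+n^{-1/2}\ \asymp\ D_n^*+n^{-1/2}\ \asymp\ \min\{1,B_n/\sqrt n\}.
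\end{equation}
More precisely, put $b_n=E\hat H_m-H_m$, $\mu_n=\sqrt n\,b_n/\sigma_m$ and
\[
\varepsilon_n=\min\bigl\{\sqrt{B_n/n},\ n^{-1/2}+n^{1-m}\ln n\bigr\}.
\]
Then the following hold.
\begin{enumerate}
\item[(a)] $cB_n-C\le nb_n\le CB_n$.
\item[(b)] Both $D_n$ and $D_n^*$ equal $2\Phi(|\mu_n|/2)-1+O(\varepsilon_n)$.
\item[(c)] $d\bigl(\sqrt n(\hat H_m-E\hat H_m)/\sigma_m\bigr)=O(\varepsilon_n)$.
This tends to zero for every $m>1$, and is $O(n^{-1/2})$ for every $m>3/2$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{root}
Let $m>1$ and let $\p$ be non-uniform. Each of $D_n=O(n^{-1/2})$ and
$D_n^*=O(n^{-1/2})$ is equivalent to $\sum_kp_k^{m-1}\ln(1/p_k)<\infty$. This
always holds for $m>2$. For $m=2$ it holds if and only if Shannon's entropy is
finite.
\end{Corollary}

\begin{Theorem}\label{iff}
Let $m>1/2$, and let $\p$ be non-uniform and arranged so that
$p_1\ge p_2\ge\cdots$. The statement that $H_m$ and $\sigma_m$ are finite and
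\[
\sqrt n(\hat H_m-H_m)\xrightarrow{d}N(0,\sigma_m^2)
\]
is true if and only if $\p$ satisfies the condition in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Order & Condition\\ \hline
$m>3/2$ & none\\
$m=3/2$ & $\sum_{k:\,p_k\le x}p_k=o\bigl(1/\ln(1/x)\bigr)$ as $x\downarrow0$\\
$1/2<m<3/2$, $m\ne1$ & $p_k=o\bigl((k\ln k)^{-2/(2m-1)}\bigr)$\\
$m=1$ & $p_k=o(k^{-2})$
\end{tabular}
\end{center}
\end{Theorem}

The first row is the known case. The last row gives the normal law conjectured in
\cite{Me}, together with its converse. The distribution
$p_k\propto k^{-1}\{\ln(k+1)\}^{-2}$ violates the condition at every
$m\le 3/2$. The orders $m\le1/2$ are omitted because $\sigma_m$ is then never
finite on an infinite support.

The last two results concern other estimators.

\begin{Theorem}\label{corrected}
Let $\tilde H_2=\hat H_2-2\hat H_1/(n\hat S)$, where $\hat S=\sum_k\hat p_k^2$. For
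every non-uniform $\p$, and for both $\tau=\sigma_2$ and $\tau=\hat\sigma_2$,
\[
d\bigl(\sqrt n(\tilde H_2-H_2)/\tau\bigr)=O(n^{-1/2}).
\]
\end{Theorem}

Give $\mathscr P$ the $\ell^1$ metric, which is complete. A set is \emph{meagre}
if it is a countable union of nowhere dense sets. By Baire's theorem, the
complement of a meagre set is dense.

\begin{Theorem}\label{impossible}
Let $1<m<2$ and let $\check H_n=\check H_n(Z_1,\dots,Z_n)$ be any estimators.
\begin{enumerate}
\item[(a)] If $m\le3/2$, the set of $\p$ such that
$d(\sqrt n(\check H_n-H_m)/\tau)\to0$ for some constant $\tau>0$ is meagre.
\item[(b)] If $m>3/2$ and $0<\gamma_n=o\bigl(n^{3/2-m}(\ln n)^{2-m}\bigr)$, the set
of $\p$ such that $d(\sqrt n(\check H_n-H_m)/\tau)=O(\gamma_n)$ for some constant
$\tau>0$ is meagre. In particular, this applies to $\gamma_n=n^{-1/2}$.
\end{enumerate}
\end{Theorem}

\section{Confidence Intervals}

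Zhang and Shi examined by simulation the interval
$\hat H_m\pm z\hat\sigma_m/\sqrt n$, where $z=\Phi^{-1}(1-\alpha/2)$. Its
asymptotic coverage can now be calculated.

\begin{Corollary}\label{cover}
For $m>1$ and non-uniform $\p$, the interval contains $H_m$ with probability
\[
\Phi(z-\mu_n)-\Phi(-z-\mu_n)+O(\varepsilon_n).
\]
This tends to $1-\alpha$ if and only if the condition of Theorem \ref{iff} holds.
\end{Corollary}

Take the Zeta distribution $p_k=k^{-s}/\zeta(s)$ with $s>1$. Here
$\sum_{p_k\le x}p_k\asymp x^{1-1/s}$. For $m>1$, Theorem \ref{rate} and formula
\eqref{integral} below give
\[
\begin{array}{ll}
D_n^*=O(n^{-1/2}) & \text{if } m>1+1/s,\\[2pt]
D_n^*\asymp n^{-1/2}\ln^2n & \text{if } m=1+1/s,\\[2pt]
D_n^*\asymp n^{1/2+1/s-m}\ln n & \text{if } 1/2+1/s<m<1+1/s,\\[2pt]
D_n^*\to1 & \text{if } m\le1/2+1/s.
\end{array}
\]
For the value $s=1.5$ used in \cite{ZS}, the coverage tends to $1-\alpha$ when
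$m>7/6$ and to zero when $1<m\le7/6$. The rate $n^{-1/2}$ holds exactly when
$m>5/3$. For comparison, the sufficient condition of \cite{GZ} requires $m>4/3$.

\section{Discussion}

Among the orders $m>1$ there are two thresholds. A root-$n$ normal law valid for
all non-uniform distributions is possible exactly when $m>3/2$. Such a law with
error $O(n^{-1/2})$ is possible exactly when $m\ge2$. By Theorem
\ref{impossible}, no choice of estimator lowers either threshold. The value $3/2$
is already familiar from minimax estimation of power sums and other additive
functionals \cite{JVHW,FS}.

The order $m=2$ recommended in \cite{ZS} lies on the second threshold. There the
plug-in estimator loses the rate $n^{-1/2}$ precisely on the distributions of
infinite entropy, which are the ones GSE was designed for. Theorem
\ref{corrected} removes this loss.

Three limitations remain. The constants depend on $\p$. For $m\le1$ we give the
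condition for normality but no rate. For $3/2<m<2$, a factor $(\ln n)^{m-1}$
separates the rate $n^{3/2-m}\ln n$ that \eqref{twosided} guarantees for the
plug-in estimator from the limit that Theorem \ref{impossible} places on all
estimators.

\section{Proofs}

Besides the Efron--Stein and McDiarmid inequalities, we use two known results.

\begin{Lemma}[Chen and Shao {\cite[Theorem 2.1]{CS}}]\label{cs}
Let $Z_1,\dots,Z_n$ be independent. Let $W=\sum_i\xi_i$, where $\xi_i$ is a
function of $Z_i$, $E\xi_i=0$ and $EW^2=1$. Let $\Delta$ be a function of
$Z_1,\dots,Z_n$, and let $\Delta_i$ be a function of $\{Z_j;j\ne i\}$. Then
\[
d(W+\Delta)\le6.1\sum_iE|\xi_i|^3+E|W\Delta|+\sum_iE|\xi_i(\Delta-\Delta_i)|.
\]
\end{Lemma}

\begin{Lemma}[Polynomial approximation; see \cite{Be,Ti,CL,JVHW}]\label{approx}
Let $f$ be continuous on a compact interval $I$, and let $\mathcal E_L(f)$ be its
uniform distance from the polynomials of degree at most $L$, where $L\ge1$.
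\begin{enumerate}
\item[(a)] (Bernstein) If $I=[0,1]$ and $0<a<1$, then
$\mathcal E_L(x^a)\ge c_aL^{-2a}$ for some $c_a\in(0,1]$.
\item[(b)] (Jackson) If $f$ is H\"older with exponent $a'\in(0,1)$, then
$\mathcal E_L(f)=O(L^{-a'})$.
\item[(c)] (Duality) There are $I$-valued random variables $U_0,U_1$ with the same
first $L$ moments and $Ef(U_1)-Ef(U_0)=2\mathcal E_L(f)$.
\end{enumerate}
\end{Lemma}

The idea behind Theorem \ref{rate} is that all rare letters bias the estimator in
the same direction, while their total contribution fluctuates much less than its
mean. The statistic is therefore close to a shifted normal variable, and the shift
can be bounded on both sides. Lemma \ref{cs} has been applied to the delta method
before, for example in \cite{PM}.

Let $f_1(x)=x^m$, $f_2(x)=-x^m\ln x$, and $f_{3+j}(x)=x^{2m-1}\ln^jx$ for
$j=0,1,2$, all with value $0$ at $0$. Put $\mathbf f=(f_1,\dots,f_5)$ and
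\[
\theta=\sum_k\mathbf f(p_k),\qquad\hat\theta=\sum_k\mathbf f(\hat p_k),\qquad
\theta_n=E\hat\theta .
\]
The first two coordinates of $\theta$ are $S$ and $T=-\sum_kp_k^m\ln p_k$. With
$h(s,t)=\ln s+mt/s$,
\[
H_m=h(S,T),\qquad
\sigma_m^2=\frac{m^4}{S^2}\sum_kp_k^{2m-1}\Bigl(\ln p_k+\frac TS\Bigr)^2 .
\]
We write $H_m=h(\theta)$ and $\sigma_m=\varsigma(\theta)$, so that
$\hat H_m=h(\hat\theta)$ and $\hat\sigma_m=\varsigma(\hat\theta)$. For non-uniform
$\p$, both functions are smooth near $\theta$. The function
$g=\nabla h(\theta)\cdot\mathbf f$ satisfies
\begin{gather}
g(x)=\frac{x^m}S\Bigl(1-\frac{mT}S-m\ln x\Bigr),\qquad
g'(x)=-\frac{m^2x^{m-1}}S\Bigl(\ln x+\frac TS\Bigr),\notag\\
g''(x)=\frac{m^2x^{m-2}}S\Bigl\{(m-1)\Bigl(\ln\frac1x-\frac TS\Bigr)-1\Bigr\}.
\label{gpp}
\end{gather}
Writing $p(z_k)=p_k$, we see that $g'(p(Z_1))$ has mean $0$ and variance
$\sigma_m^2$. For a function $f$, define
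\[
r_p(x)=f(x)-f(p)-f'(p)(x-p)=\int_p^x(x-u)f''(u)\,du,\qquad
R_f=\sum_kr_{p_k}(\hat p_k).
\]
A superscript $(i)$ means that $Z_i$ is removed from the counts while the
denominator $n$ is kept.

For $m>1$, let $\mathscr F$ be the class of $f\in C^1[0,1]\cap C^2(0,1]$ with
$f(0)=0$ and $|f''|\le Cw$ for some $C$. It contains $f_1,\dots,f_5$ and $g$. On
$(0,1]$, the function $w$ is nonincreasing, $w\ge1$, $xw(x)$ is bounded, and
$x^2w(x)$ is nondecreasing. Hence $B_n$ is nondecreasing, $1\le B_n\le w(1/n)$,
and
\begin{equation}\label{small}
n^{-1/2}+B_n/n\le C\varepsilon_n\to0 .
\end{equation}

We need four further lemmas.

\begin{Lemma}[The remainder]\label{rem}
Let $m>1$ and $f\in\mathscr F$.
\begin{enumerate}
\item[(a)] $E|R_f|\le CB_n/n$.
\item[(b)] $E(R_f-R_f^{(i)})^2\le C\varepsilon_n^2/n^2$ and
$\Var R_f\le C\varepsilon_n^2/n$.
\item[(c)] If $f''\ge c_0w-C_0$ for positive constants $c_0,C_0$, then
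$nER_f\ge cB_n-C$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}[Smooth functions of $\hat\theta$]\label{smooth}
Let $m>1$. Then
\begin{equation}\label{conc}
|\theta_n-\theta|\le CB_n/n,\qquad
P(|\hat\theta-\theta_n|>t)\le Ce^{-cnt^2}\quad(t>0).
\end{equation}
Let $G:\mathbb R^5\to\mathbb R$ be Borel and $C^2$ near $\theta$, and suppose that
$\nabla G(\theta)\cdot\mathbf f'(p(Z_1))$ has variance $1$. Then
$d\bigl(\sqrt n\{G(\hat\theta)-G(\theta_n)\}\bigr)\le C\varepsilon_n$.
\end{Lemma}

\begin{Lemma}[Equivalent tail conditions]\label{tail}
Let $\phi(x)=x^{-\gamma}\ell(x)^{-\kappa}$ and $\psi(x)=x^a\ell(x)^j$, where
$0<\gamma<a$ and $\kappa,j\in\{0,1\}$. If $p_1\ge p_2\ge\cdots$, then
\[
\sum_{p_k\le x}\psi(p_k)=o\bigl(\psi(x)\phi(x)\bigr)\ \text{ as }x\downarrow0
\quad\Longleftrightarrow\quad p_k=o\bigl((k\ln^\kappa k)^{-1/\gamma}\bigr).
\]
\end{Lemma}

\begin{Lemma}[Arbitrary estimators]\label{baire}
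Let $1<m<2$, $\omega_n=n^{1-m}(\ln n)^{2-m}$ and $0<t_n=o(\omega_n)$. Given
estimators $\check H_n$, let $F_N$ be the set of $\p\in\mathscr P$ such that, for
all $n\ge N$,
\[
\min\bigl\{P(\check H_n\le H_m+t_n),\ P(\check H_n\ge H_m-t_n)\bigr\}
\ge\tfrac12+n^{-1/2}.
\]
Then $F_N$ is closed and has empty interior.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{rem}]
Direct integration gives $\int_0^vw\le Cvw(v)$. The average of $w$ over $[u,v]$ is
at most its average over $[0,v]$. Therefore
\begin{equation}\label{avg}
\int_u^vw\le C(v-u)w(v),\qquad 0\le u<v\le1 .
\end{equation}
When treating a single letter, we drop the index $k$.

(a) By \eqref{avg}, $|r_p(x)|\le C(x-p)^2w(\max\{x,p\})$. We have
$\max\{\hat p,p\}\ge q$ unless $\hat p=0$ and $p<1/n$. In that case
$|r_p(0)|\le Cp\int_0^{1/n}w\le Cpw(q)/n$. Since $E(\hat p-p)^2\le p/n$, it follows
that $E|r_p(\hat p)|\le Cpw(q)/n$. Now sum over the letters.

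(b) Condition on $Z_i=z_k$. Then $Y=Y_k^{(i)}$ is Binomial$(n-1,p)$, and
\[
R_f-R_f^{(i)}=\int_{Y/n}^{(Y+1)/n}\{f'(x)-f'(p)\}\,dx .
\]
Let $u=\min\{p,Y/n\}$ and $v=\max\{p,(Y+1)/n\}$, so that $v\ge q$. By \eqref{avg},
the integrand is at most $C(v-u)w(q)$ in absolute value. Also
$v-u\le|Y/n-p|+1/n$, so $E(v-u)^2\le6q/n$. Averaging over $Z_i$ gives
\[
E(R_f-R_f^{(i)})^2\le\frac C{n^3}\sum_kp_kq_kw(q_k)^2 .
\]
The sum is at most $CB_n$, because $xw(x)$ is bounded. It is also at most
$\sup_{1/n\le x\le1}xw(x)^2\le C(1+n^{3-2m}\ln^2n)$. Hence it is at most
$Cn\varepsilon_n^2$. The variance bound follows from the Efron--Stein inequality
$\Var R_f\le\sum_iE(R_f-R_f^{(i)})^2$.

(c) Since $w$ is nonincreasing,
$r_p(x)\ge\frac12(x-p)^2\{c_0w(\max\{x,p\})-C_0\}$. The binomial fourth moment
satisfies $E(\hat p-p)^4\le3p^2/n^2+p/n^3\le4pq^2/n$. So for $p\le1/2$,
\[
E\bigl[(\hat p-p)^2\,1[\hat p\le5q]\bigr]
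\ge\frac p{2n}-\frac{E(\hat p-p)^4}{16q^2}\ge\frac p{4n}.
\]
On $\{\hat p\le5q\}$ we have $w(\max\{\hat p,p\})\ge w(q)/25$, by the monotonicity
of $w$ and $x^2w(x)$. Thus $nEr_p(\hat p)\ge c_0pw(q)/200-C_0p/2$. At most one
letter has $p>1/2$, and for it $nEr_p(\hat p)\ge-C_0/2$ and $pw(q)\le w(1/2)$.
Summation proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
Let $R=(R_{f_1},\dots,R_{f_5})$, and let
$X_i=\mathbf f'(p(Z_i))-E\mathbf f'(p(Z_i))$, which is bounded. Then
$\hat\theta-\theta=n^{-1}\sum_iX_i+R$, so $\theta_n-\theta=ER$. Lemma \ref{rem}(a)
gives the first part of \eqref{conc}. As $\mathbf f$ is Lipschitz,
$|\hat\theta-\hat\theta^{(i)}|\le C/n$, and McDiarmid's inequality gives the second
part. In particular, $V=\hat\theta-\theta_n$ satisfies $E|V|^4\le C/n^2$.

By \eqref{conc}, we may replace $G$ by a compactly supported $C^2$ function that
agrees with it near $\theta$, at a cost of $Ce^{-cn}$. Put
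$Q(y)=G(\theta_n+y)-G(\theta_n)-\nabla G(\theta)\cdot y$. Then $Q(0)=0$ and
$|\nabla Q(y)|\le C(B_n/n+|y|)$. Moreover,
$\sqrt n\{G(\hat\theta)-G(\theta_n)\}=\sum_i\xi_i+\Delta$, where
\[
\xi_i=n^{-1/2}\nabla G(\theta)\cdot X_i,\qquad
\Delta=\sqrt n\{\nabla G(\theta)\cdot(R-ER)+Q(V)\}.
\]
Let $\Delta_i=\sqrt n\{\nabla G(\theta)\cdot(R^{(i)}-ER)
+Q(\hat\theta^{(i)}-\theta_n)\}$. By Lemma \ref{rem}(b) and \eqref{small}, the
$L^2$ norms satisfy
\begin{align*}
\|\Delta\|_2&\le C\varepsilon_n+C\sqrt n\,(B_nn^{-3/2}+n^{-1})\le C\varepsilon_n,\\
\|\Delta-\Delta_i\|_2&\le C\sqrt n\,\{\varepsilon_n/n+n^{-1}(B_n/n+n^{-1/2})\}
\le C\varepsilon_n/\sqrt n .
\end{align*}
Also $\sum_iE|\xi_i|^3\le Cn^{-1/2}$ and $\|\xi_i\|_2=n^{-1/2}$. Lemma \ref{cs} and
the Cauchy--Schwarz inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tail}]
Let $K(x)=\#\{k:p_k>x\}$. We show that each side is equivalent to
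$K(x)=o(\phi(x))$.

Since $\psi\asymp\psi(x)$ on $(x/2,x]$, the left side implies
$K(x/2)-K(x)=o(\phi(x))$. Summing over the dyadic intervals above $x$ gives
$K(x)=o(\phi(x))$, because $\gamma>0$. Conversely, if $K(x)=o(\phi(x))$, summing
over the dyadic intervals below $x$ gives the left side, because $a>\gamma$.

Next let $x_k=(k\ln^\kappa k)^{-1/\gamma}$. The right side says that, for each
$\delta>0$, we have $K(\delta x_k)<k$ for all large $k$. Now $K$ is monotone, and
$\phi(x)\sim\gamma^\kappa\delta^{-\gamma}k$ uniformly for
$x\in[\delta x_{k+1},\delta x_k]$. So the right side gives
$\limsup_{x\downarrow0}K(x)/\phi(x)\le\gamma^{-\kappa}\delta^\gamma$ for every
$\delta$. Conversely, $K(x)=o(\phi(x))$ gives $K(\delta x_k)=o(k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{baire}]
The map $\p\mapsto H_m$ is continuous, because $f_1$ and $f_2$ are Lipschitz. The
law of the sample is continuous in total variation. So at a limit point of $F_N$
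the defining inequalities hold with $t_n+\delta$ in place of $t_n$, for every
$\delta>0$. Letting $\delta\downarrow0$ shows that $F_N$ is closed.

Suppose that $F_N$ has an interior point. Then it contains a closed ball of some
radius $4\nu>0$ about a finitely supported $\p^0$. In this proof $S$, $T$ and $g$
refer to $\p^0$. We construct two priors near $\p^0$ by the moment matching method
of \cite{CL,JVHW,WY}. The reweighting in Step 1 follows Wu and Yang \cite{WY}.

\emph{Step 1: the priors.} Put
\[
a=m-1,\quad L=\lceil\ln n\rceil,\quad\lambda=\frac L{200n},\quad
\eta=c_a^{1/a}L^{-2},\quad J=\Bigl\lfloor\frac{\nu}{\lambda\eta}\Bigr\rfloor=O(nL).
\]
Apply Lemma \ref{approx}(a) and (c) to $x^a$ on $[0,1]$, and add $\eta$ to both
variables. Since $0\le(x+\eta)^a-x^a\le\eta^a$, this gives $U_0,U_1\in[\eta,2]$
with the same first $L$ moments and
\begin{equation}\label{gap}
EU_1^a-EU_0^a\ge c_aL^{-2a},\qquad
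EU_1^a\ln U_1-EU_0^a\ln U_0=o(L^{1-2a}).
\end{equation}
The second relation follows from the equality of moments and Lemma
\ref{approx}(b), applied to $x^a\ln x$ on $[0,2]$ with $\max\{0,2a-1\}<a'<a$.

Given $U_j$, let $X_j=\lambda U_j$ with probability $\eta/U_j$, and $X_j=0$
otherwise. Then $EX_j^r=\eta\lambda^rEU_j^{r-1}$ for $r\ge1$. So $X_0$ and $X_1$
have mean $\lambda\eta$ and the same first $L$ moments. To draw $\p$ from prior
$j$, keep the weights $p_k^0$, give $J$ unused letters iid weights
$X_{j1},\dots,X_{jJ}$ distributed as $X_j$, and normalize.

\emph{Step 2: the values of $H_m$ are separated.} The added mass
$\Sigma=\sum_iX_{ji}$ has mean at most $\nu$ and variance at most $2\lambda\nu$.
So $\Sigma\le2\nu$ with probability $1-o(n^{-1/2})$. On this event
$\|\p-\p^0\|_1\le2\Sigma\le4\nu$, and hence $\p\in F_N$.

Each of $f_1,f_2,|g|$ is at most $Cx\lambda^aL$ on $[\lambda\eta,2\lambda]$. Also,
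rescaling the weights does not change $H_m$, so $h$ may be evaluated at the
unnormalized weights. On $\{\Sigma\le2\nu\}$, Taylor's formula therefore gives
\[
H_m(\p)=H_m(\p^0)+\sum_ig(X_{ji})+O(\lambda^{2a}L^2).
\]
The last term is $o(\omega_n)$. The sum has variance at most
$C\lambda^{2a+1}L^2$ and mean
\[
\Gamma_j=\frac{J\lambda\eta\,\lambda^a}S
\Bigl\{\Bigl(1-\frac{mT}S+m\ln\frac1\lambda\Bigr)EU_j^a-mEU_j^a\ln U_j\Bigr\}.
\]
By Chebyshev's inequality, the sum is within $\omega_n/L$ of $\Gamma_j$ with
probability $1-o(n^{-1/2})$. Since $J\lambda\eta\to\nu$ and $\ln(1/\lambda)\sim L$,
\eqref{gap} gives $\Gamma_1-\Gamma_0\ge c\lambda^aL^{1-2a}\ge c\omega_n$.

Let $y=H_m(\p^0)+(\Gamma_0+\Gamma_1)/2$. With probability $1-o(n^{-1/2})$, we have
$\p\in F_N$, and $H_m(\p)+t_n<y$ under prior $0$, while $H_m(\p)-t_n>y$ under
prior $1$. Let $P_j$ be the marginal law of the sample under prior $j$. Then
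\begin{equation}\label{test}
P_0(\check H_n<y)+P_1(\check H_n>y)\ge1+2n^{-1/2}-o(n^{-1/2}).
\end{equation}

\emph{Step 3: the laws $P_0$ and $P_1$ are close.} Given the weights, draw
independent Poisson counts with means $2n$ times the unnormalized weights. The
count of an added letter equals $i$ with probability
\[
\sum_{r\ge i}\frac{(-1)^{r-i}}{i!\,(r-i)!}\,E(2nX_j)^r .
\]
Since $2nX_j\le L/50$, the total variation distance between its two laws is at
most
\[
\sum_{r>L}\frac{(L/25)^r}{r!}\le\sum_{r>L}(e/25)^r\le e^{-2L}\le n^{-2}.
\]
The two laws of the whole vector of counts are thus within $Jn^{-2}$.

Given the weights, the total count is Poisson with mean at least $2n$, so it is
below $n$ with probability at most $2/n$. Conditionally on a total of at least
$n$, the first $n$ observations in a uniformly random ordering are iid from $\p$.
Hence the total variation distance between $P_0$ and $P_1$ is at most
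$Jn^{-2}+4/n=o(n^{-1/2})$. This contradicts \eqref{test}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
By \eqref{conc} and Taylor's formula, $h(\theta_n)-H_m=ER_g+O(B_n^2/n^2)$. Next,
consider $\hat H_m-h(\theta_n)-\nabla h(\theta_n)\cdot(\hat\theta-\theta_n)$. It is
$O(|\hat\theta-\theta_n|^2)$ when $\hat\theta$ lies in a small fixed neighborhood of
$\theta$. The complementary event has probability at most $Ce^{-cn}$, and there the
expression is $O(\ln n)$, because $0\le\hat H_m\le\ln n$ and $\hat\theta$ is
bounded. Therefore
\begin{equation}\label{bias}
b_n=h(\theta_n)-H_m+O(1/n)=ER_g+O(1/n+B_n^2/n^2).
\end{equation}
By \eqref{gpp}, $g''\ge c_0w-C_0$ for some $c_0,C_0>0$. Since $B_n/n\to0$, part (a)
follows from Lemma \ref{rem}(a) and (c).

The functions $G_1=(h-H_m)/\sigma_m$ and $G_2=(h-H_m)/\varsigma$, set to zero where
undefined, both have gradient $\nabla h(\theta)/\sigma_m$ at $\theta$. So Lemma
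\ref{smooth} applies to both. By \eqref{bias},
$\sqrt nG_j(\theta_n)=\mu_n(1+\delta_n)+O(n^{-1/2})$. Here $\delta_n=0$ for $j=1$,
and $\delta_n=\sigma_m/\varsigma(\theta_n)-1=O(B_n/n)$ for $j=2$. Thus
\begin{equation}\label{shift}
\sup_x\bigl|P(\sqrt nG_j(\hat\theta)\le x)-\Phi(x-\mu_n(1+\delta_n))\bigr|
\le C\varepsilon_n .
\end{equation}
The case $j=1$ is part (c). For part (b), note that
\[
\Psi(\mu):=\sup_x|\Phi(x-\mu)-\Phi(x)|=2\Phi(|\mu|/2)-1 .
\]
As $\mu\Psi'(\mu)$ is bounded, removing the factor $1+\delta_n$ changes $\Psi$ by
$O(|\delta_n|)=O(\varepsilon_n)$.

It remains to prove \eqref{twosided}. If $B_n$ is bounded, then $\mu_n$ and
$\varepsilon_n$ are $O(n^{-1/2})$, and all three expressions have order
$n^{-1/2}$. Otherwise $B_n\to\infty$, and (a) gives $\mu_n\asymp B_n/\sqrt n$.
Hence $\Psi(\mu_n)\asymp\min\{1,B_n/\sqrt n\}$. Finally,
$n^{-1/2}\le\varepsilon_n\le\sqrt{B_n/n}=o(\min\{1,B_n/\sqrt n\})$, so
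\eqref{twosided} follows from (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{root}]
By \eqref{twosided}, each rate holds if and only if $B_n$ is bounded. For
$m\le2$, monotone convergence gives $B_n\uparrow\sum_kp_k^{m-1}\ell(p_k)$. For
$m>2$, we have $B_n=1$ and the series converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
\emph{The case $m>1$.} The normal law is equivalent to $D_n\to0$, and so to
$B_n=o(\sqrt n)$. For $m>3/2$ this follows from $B_n\le w(1/n)$. In general, let
$M(x)=\sum_{p_k\le x}p_k$. Since $w(q)=1+\int_q^1|w'|$,
\begin{equation}\label{integral}
w(1/n)M(1/n)\le B_n=1+\int_{1/n}^1M(x)|w'(x)|\,dx .
\end{equation}
Also $M$ is monotone and $|w'(x)|\le2w(x)/x$. Hence $B_n=o(\sqrt n)$ if and only if
$M(x)w(x)=o(x^{-1/2})$. For $m\le3/2$ this reads $M(x)=o(x^{3/2-m}/\ell(x))$, which
is the stated condition when $m=3/2$. For $m<3/2$, apply Lemma \ref{tail} with
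$\psi(x)=x$, $\gamma=m-1/2$ and $\kappa=1$.

\emph{The case $1/2<m\le1$.} Finiteness of $H_m$ and $\sigma_m$ is equivalent to
$\sum_kp_k^{2m-1}\ell(p_k)^2<\infty$. The condition in the table also implies this,
so we assume it. Let $\kappa=1$ if $m<1$ and $\kappa=0$ if $m=1$. Define
\begin{gather*}
w(x)=x^{m-2}\ell(x)^\kappa,\qquad A(x)=\sum_{p_k\le x}p_k^2w(p_k),\\
\rho_p(x)=\int_p^x(x-u)w(u)\,du\ge0,\qquad\rho=\sum_k\rho_{p_k}(\hat p_k).
\end{gather*}
By Lemma \ref{tail} with $\psi(x)=x^2w(x)$ and $\gamma=m-1/2$, the condition in the
table is equivalent to $A(x)=o(\sqrt x)$. We show that this condition and the
normal law are each equivalent to $\sqrt n\rho\xrightarrow{p}0$.

First we claim that
\[
\rho_p(x)\le Cpw(p)\int_p^x\frac{x-u}u\,du=Cpw(p)\{x\ln(x/p)-x+p\}.
\]
For $x\ge p/2$ this holds because $uw(u)\le Cpw(p)$ when $u\ge p/2$. For $x<p/2$,
we have $\rho_p(x)\le\int_0^puw(u)\,du\le Cp^2w(p)$, while the displayed integral
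is at least $p/8$. This proves the claim. Jensen's inequality under the measure
with density $\hat p/p$ gives
\[
E\{\hat p\ln(\hat p/p)\}\le p\ln(E\hat p^2/p^2)\le p\ln\{1+1/(np)\}.
\]
Therefore
\[
E\rho\le C\sum_kp_k^2w(p_k)\ln\Bigl(1+\frac1{np_k}\Bigr)
=C\int_0^\infty\frac{A(y/n)}{y(1+y)}\,dy .
\]
Dominated convergence in the sum shows that $E\rho\to0$. If $A(x)=o(\sqrt x)$,
dominated convergence in the integral shows that $\sqrt nE\rho\to0$.

Conversely, if $p\le1/(2n)$, then $\hat p=0$ or $\hat p\ge2p$. In both cases
$\rho_p(\hat p)\ge cp^2w(p)$. Thus $\rho\ge cA(1/(2n))$ for every sample. As $A$ is
monotone, $\sqrt n\rho\xrightarrow{p}0$ implies $A(x)=o(\sqrt x)$.

Now let $W_n=n^{-1/2}\sum_ig'(p(Z_i))$, which converges in distribution to
$N(0,\sigma_m^2)$. We claim that
\begin{equation}\label{sandwich}
W_n-C\sqrt n\rho-o_p(1)\le\sqrt n(\hat H_m-H_m)\le W_n-c\sqrt n\rho+o_p(1).
\end{equation}
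For $m=1$ the middle term equals $W_n-\sqrt n\rho$. For $m<1$ and $j=1,2$, we have
$|f_j''|\le Cw$, and $f_j'(p(Z_1))$ has finite variance. So
$|\hat S-S|+|\hat T-T|\le C\rho+O_p(n^{-1/2})$. With probability tending to one,
Taylor's formula then gives
\[
|\hat H_m-H_m-n^{-1/2}W_n-R_g|\le C\rho^2+O_p(1/n).
\]
By \eqref{gpp}, $-Cw\le g''\le-cw+C$. Hence
$-C\rho\le R_g\le-c\rho+C\sum_k(\hat p_k-p_k)^2$. The last sum has mean at most
$1/n$, and $\rho\xrightarrow{p}0$. This proves \eqref{sandwich}.

If $\sqrt n\rho\xrightarrow{p}0$, then \eqref{sandwich} gives the normal law.
Conversely, suppose that the normal law holds. Then $W_n$ and the middle term of
\eqref{sandwich} have the same limit law, so the right inequality forces
\[
E\{\arctan W_n-\arctan(W_n-c\sqrt n\rho)\}\to0 .
\]
Since $\rho\ge0$ and $W_n$ is tight, it follows that
$\sqrt n\rho\xrightarrow{p}0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cover}]
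Apply \eqref{shift} with $j=2$ at $x=\pm z$. The factor $1+\delta_n$ can be removed
because $\mu\Phi'(\pm z-\mu)$ is bounded in $\mu$. The resulting main term is
strictly decreasing in $|\mu_n|$. So it tends to $1-\alpha$ if and only if
$\mu_n\to0$, which by Theorem \ref{rate}(b) is equivalent to $D_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{corrected}]
Here $m=2$, so $B_n\le\ln(en)$ and $\varepsilon_n=O(n^{-1/2})$. The correction rests
on the classical device of replacing $Y_k^2$ by $Y_k(Y_k-1)$ \cite{Si}. With
$Y_k'\sim{}$Binomial$(n-2,p_k)$,
\[
E\Bigl(\hat T-\frac{\hat H_1}n\Bigr)
=E\sum_k\frac{Y_k(Y_k-1)}{n^2}\ln\frac n{Y_k}
=\frac{n-1}n\sum_kp_k^2\,E\ln\frac n{Y_k'+2}.
\]
Jensen's inequality and the bound $E(Y_k'+1)^{-1}\le\{(n-1)p_k\}^{-1}$ give
\[
\ln\frac1{p_k}-\frac2{np_k}\le E\ln\frac n{Y_k'+2}
\le\ln\frac1{p_k}+\ln\frac n{n-1}.
\]
Hence $E\hat T-T=E\hat H_1/n+O(1/n)$. Also $E\hat S-S=(1-S)/n$. By \eqref{bias},
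\[
nb_n=2E\hat H_1/S+O(1).
\]

Changing one observation changes $\hat H_1$ by at most $C(\ln n)/n$. So
$\Var\hat H_1\le C(\ln^2n)/n$, as in \cite{AK}. By Chebyshev's inequality and
\eqref{conc}, we have $|\hat H_1-E\hat H_1|\le1$ and
$|\hat\theta-\theta|\le1/\ln n$ outside an event of probability $O((\ln^2n)/n)$.
Since $0\le\hat H_1\le\ln n$, outside that event
\[
\frac{\sqrt n(\hat H_2-\tilde H_2)}\tau=\frac{2\hat H_1}{\sqrt n\,\hat S\tau}
=\mu_n+O(n^{-1/2})
\]
for either choice of $\tau$, with a nonrandom implied constant. As
$\mu_n\delta_n=O(n^{-1/2})$, the correction cancels the shift in \eqref{shift} up to
$O(n^{-1/2})$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{impossible}]
In case (a), $\sqrt n\,\omega_n\to\infty$. Choose $t_n=o(\omega_n)$ with
$\sqrt n\,t_n\to\infty$. For $\p$ in the stated set, both probabilities in Lemma
\ref{baire} tend to one.

In case (b), $\gamma_n+n^{-1/2}=o(\sqrt n\,\omega_n)$ and $\sqrt n\,\omega_n\to0$.
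Choose $t_n=o(\omega_n)$ with $\sqrt n\,t_n/(\gamma_n+n^{-1/2})\to\infty$. For $\p$
in the stated set, both probabilities are at least
$\Phi(\sqrt n\,t_n/\tau)-O(\gamma_n)$, which exceeds $1/2+n^{-1/2}$ for large $n$.

In each case the set is contained in $\bigcup_NF_N$, which is meagre by Lemma
\ref{baire}.
\end{proof}

\end{document}
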